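\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ord}{\operatorname{ord}}

\title{Intersections of Power-Law Families and\\ Sufficiency for Several Likelihood Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-likelihood function and its robust variants each admit a low-dimensional sufficient statistic on a family of their own: an exponential family, or a power-law family whose exponent is tied to the tuning parameter. We ask when one model can have such a statistic for two of these likelihood functions. Suppose that a differentiable model lies in a $k$-parameter family of exponent $s$ and in an $l$-parameter family of exponent $t\neq s$. We show that its minimal sufficient partition has at most $\binom{k+l}{k}$ cells, unless $s/t=a/b$ with integers $1\le a\le k$ and $1\le b\le l$, in which case there is no bound. The bound is attained for any two of the exponential, $\alpha$-power-law and $\alpha$-exponential families. For analytic models and irrational $s/t$ it drops to $kl+1$, and the order $kl$ is sharp. We also show that the exponents at which a given model has a finite-dimensional sufficient statistic form the empty set, the whole line, or a progression $s_0,2s_0,3s_0,\dots$
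\end{abstract}

\noindent\textbf{Keywords:} exponential family, finite-rank kernel, power-law family, robust estimation, Segre variety, sufficient statistics, tuning parameter

\section{Introduction}\label{sec:intro}

Estimators based on power divergences depend on a tuning parameter $\alpha$, and in practice one fits the same model for several values of $\alpha$. The results that make these estimators tractable go the other way: they fix $\alpha$ and then prescribe the model. This paper determines how far one model can meet two such prescriptions.

By a \emph{model} we mean a family $\Pi=\{P_\theta:\theta\in\Theta\}$ of strictly positive probability mass functions or densities on a set $\X$, where $\Theta$ is a connected open subset of a Euclidean space and $\theta\mapsto P_\theta(x)$ is continuously differentiable for each $x$. The model is \emph{analytic} if these maps are real analytic. The set $\X$ may be finite or infinite, and no smoothness in $x$ is assumed. Let $\widehat P$ be the empirical measure of a sample and let $\alpha>0$, $\alpha\ne1$. Besides the log-likelihood $L=\sum_x\widehat P(x)\log P_\theta(x)$, Gayen and Kumar \cite{GK17} consider three likelihood functions.\footnote{For densities, $\sum_xP_\theta(x)^\alpha$ is an integral, assumed finite. It does not involve the sample and plays no part below.}
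\begin{enumerate}
\item The generalized Hellinger likelihood, which comes from the R\'enyi divergence:
\[
L_1^{(\alpha)}=\frac1{1-\alpha}\log\sum_x\widehat P(x)^\alpha P_\theta(x)^{1-\alpha}.
\]
\item The likelihood of Basu et al.\ \cite{BHHJ}, which comes from the density power divergence:
\[
L_2^{(\alpha)}=\sum_x\widehat P(x)\,\frac{\alpha P_\theta(x)^{\alpha-1}-1}{\alpha-1}-\sum_xP_\theta(x)^\alpha .
\]
\item The likelihood of Jones et al.\ \cite{JHHB}, which comes from the relative $\alpha$-entropy:
\[
L_3^{(\alpha)}=\frac{\alpha}{\alpha-1}\log\sum_x\widehat P(x)P_\theta(x)^{\alpha-1}-\log\sum_xP_\theta(x)^\alpha .
\]
\end{enumerate}

Given a positive $Q$ and $f:\X\to\R^k$, the \emph{$k$-parameter family of exponent $s$} consists of the positive probability distributions of the form
\begin{equation}\label{eq:family}
P\propto\big[Q^s+s\,\xi^Tf\big]^{1/s}\quad(s\ne0),\qquad\quad P\propto Q\exp(\xi^Tf)\quad(s=0),
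\end{equation}
with $\xi\in\R^k$. The exponents $0$, $\alpha-1$ and $1-\alpha$ give the exponential family $\mathcal E$, the $\alpha$-power-law family $\mathbb M^{(\alpha)}$ and the $\alpha$-exponential family $\mathscr E_\alpha$. By \cite[Th.~2]{GK17}, the functions $L$, $L_3^{(\alpha)}$ and $L_1^{(\alpha)}$, respectively, have $k$-dimensional sufficient statistics on these families, and the projection equations see the data only through those statistics. The function $L_2^{(\alpha)}$ behaves in the same way on a variant of $\mathbb M^{(\alpha)}$.

Let $k_s=k_s(\Pi)$ be the least $k$ such that $\Pi$ lies in a $k$-parameter family of exponent $s$, with $k_s=\infty$ if there is none. This is also the least dimension of a sufficient statistic for the matching likelihood function (Lemma~\ref{lem:suff}). Call $x$ and $y$ \emph{equivalent} if $P_\theta(x)/P_\theta(y)$ does not depend on $\theta$, and let $m=m(\Pi)\le\infty$ be the number of classes. The classes form the usual minimal sufficient partition for one observation, so $m$ is the effective size of the alphabet. Always $k_s\le m-1$, and sufficiency is useful when $k_s$ is much smaller than this. Our question is the following.
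\begin{center}
\emph{If $k_s\le k$ and $k_t\le l$ for two exponents $s\neq t$, how large can $m$ be?}
\end{center}

The existing converses to the factorization theorem, due to Gayen and Kumar \cite{GK23} and to Singh, Ghosh and Hazra \cite{SGH}, treat one likelihood function at a time. The closest statistical result is that of Nagaoka \cite[Th.~1]{Nag}. He showed that a $k$-dimensional model on a finite set which \emph{equals} a family of exponent $s$ and a family of exponent $t$ has $m=k+1$. His theorem does not apply to a model that is merely contained in the two families, and containment is all that sufficiency requires. In other settings, Reznick \cite{Rez} bounded the number of integers $j$ for which the $j$th powers of given polynomials are linearly dependent. Park \cite[Lemma~3.2 and Th.~3.3]{Park} obtained qualitative rigidity results for analytic kernels of finite rank that have an irrational power of finite rank; these are close to the finiteness of $m$ in the irrational case below. Two of our tools are borrowed. Differentiating an exponential equation and counting its isolated solutions by B\'ezout's theorem is a method used for unit equations by Evertse and Zannier \cite{EZ}. The first step in Appendix~\ref{app:indep} is an argument of Ax \cite{Ax}.

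\medskip
We prove the following.
\begin{itemize}
\item[(a)] We find all pairs $(s,t)$ for which $m$ is bounded in terms of $k$ and $l$. For all of them $m\le\binom{k+l}{k}$. For any two of $\mathcal E$, $\mathbb M^{(\alpha)}$ and $\mathscr E_\alpha$ this is the exact maximum.
\item[(b)] For analytic models and irrational $s/t$, the maximum lies between $kl/4$ and $kl+1$. For given $k$ and $l$, the upper bound fails for only finitely many ratios.
\item[(c)] We classify the sets $\{s:k_s<\infty\}$. This describes the tuning parameters at which a fixed model has a finite-dimensional sufficient statistic.
\end{itemize}

Sections~\ref{sec:two}, \ref{sec:irr} and \ref{sec:suff} contain (a), (b) and (c), in that order, and Section~\ref{sec:summary} is a summary. Two algebraic lemmas are proved in the appendices.

\section{Models Contained in Families of Two Exponents}\label{sec:two}

The \emph{rank} of a function $H$ on $\Theta\times\X$ is the dimension of the span of its columns $H(\cdot,x)$. Equivalently, it is the least number of terms in a representation $H(\theta,x)=\sum_i\xi_i(\theta)f_i(x)$. Fix $\theta_0\in\Theta$ and $x_0\in\X$, and put
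\[
K_x(\theta):=\frac{P_\theta(x)\,P_{\theta_0}(x_0)}{P_\theta(x_0)\,P_{\theta_0}(x)} .
\]
Then $K_x(\theta_0)=1$ and $K_{x_0}\equiv1$. Two points $x,y$ are equivalent exactly when $K_x=K_y$. For $s\ne0$ write
\[
\ln_s y:=\frac{y^s-1}{s},\qquad \lambda_s(v):=\frac{\log(1+sv)}{s},
\]
and let $\ln_0y:=\log y$ and $\lambda_0(v):=v$. Let $V_s$ be the complex span of the functions $\ln_sK_x$, $x\in\X$. Its members are $C^1$ functions on $\Theta$ that vanish at $\theta_0$.

\begin{lemma}\label{lem:rank}
We have $k_s=\dim V_s\le m-1$. If $s\neq0$, the rank of $P_\theta(x)^s$ is $k_s+1$.
\end{lemma}

\begin{proof}
If $\ln_sK_x(\theta)=\xi(\theta)^Tf(x)$, then $P_\theta$ has the form \eqref{eq:family} with $Q=P_{\theta_0}$ and with $Q^sf$ in place of $f$. Hence $k_s\le\dim V_s$.

Let $s\ne0$. Scaling rows and columns does not change rank, so $P_\theta(x)^s$ has the rank of $K_x(\theta)^s$. The functions $K_x^s$ span $\C1\oplus V_s$, so this rank is $\dim V_s+1$. On a family \eqref{eq:family} the rank is at most $k+1$, whence $\dim V_s\le k_s$. For $s=0$ the same inequality follows from $\log K_x(\theta)=(\xi(\theta)-\xi(\theta_0))^T(f(x)-f(x_0))$. Finally, $V_s$ is spanned by $m$ functions, one of which is zero.
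\end{proof}

\begin{definition}
Let $k,l\ge1$. A pair of distinct real numbers $(s,t)$ is \emph{$(k,l)$-resonant} if $bs=at$ for some integers $1\le a\le k$ and $1\le b\le l$.
\end{definition}

A resonant pair consists of non-zero numbers with a positive rational ratio.

The functions $v=\ln_sK_x$ and $w=\ln_tK_x$ are related by $\lambda_s(v)=\lambda_t(w)$. This relation is transcendental in general, but its derivative is affine in each of $v$ and $w$. When $k_s$ and $k_t$ are finite, we therefore consider the complex algebraic set
\begin{equation}\label{eq:Z}
Z:=\big\{(v,w)\in V_s\times V_t:\ (1+tw)\nabla v=(1+sv)\nabla w\ \text{ on }\Theta\big\}.
\end{equation}
It contains the points $z_x:=(\ln_sK_x,\ln_tK_x)$, and inequivalent $x$ give distinct points. To show that these points are isolated we use a standard fact about Wronskians.

\begin{lemma}\label{lem:wr}
Let $E$ be a space of meromorphic functions on a compact connected Riemann surface, with $\dim E\le n+1$. Outside a finite set of points, every non-zero member of $E$ has order in $\{0,1,\dots,n\}$.
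\end{lemma}

\begin{proof}
Let $z$ be a non-constant meromorphic function. The Wronskian of a basis of $E$ with respect to $z$ is a non-zero meromorphic function. Discard its zeros, the zeros of $dz$, and the poles of $z$ and of the basis. At any other point, a member of $E$ whose first $\dim E$ Taylor coefficients vanish is zero.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $s\neq t$, $k_s\le k$ and $k_t\le l$. If some $z_x$ is not an isolated point of $Z$, then $(s,t)$ is $(k,l)$-resonant.
\end{lemma}

\begin{proof}
By symmetry assume $s\ne0$. The point $z_x$ lies on an irreducible algebraic curve in $Z$. Let $C$ be the smooth projective model of this curve, let $c\mapsto(v_c,w_c)$ be the resulting non-constant meromorphic map from $C$ to $Z$, and let $c_0\in C$ lie over $z_x$. For $\theta\in\Theta$ define meromorphic functions on $C$ by
\[
A_\theta(c):=v_c(\theta),\qquad B_\theta(c):=w_c(\theta),\qquad G_\theta:=1+sA_\theta,\qquad H_\theta:=1+tB_\theta .
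\]
Expanding $v_c$ in a basis of $V_s$ shows that all the $G_\theta$ lie in one space of dimension at most $k+1$ and depend continuously on $\theta$. Likewise, all the $H_\theta$ lie in one space of dimension at most $l+1$. Also $G_\theta(c_0)=K_x(\theta)^s>0$ and $H_\theta(c_0)=K_x(\theta)^t>0$.

Fix $\theta$ and a polygonal path in $\Theta$ from $\theta_0$ to $\theta$. For $c$ near $c_0$, both $1+sv_c$ and $1+tw_c$ have positive real part along the path. Integrating the equation in \eqref{eq:Z} along it gives $\lambda_s(A_\theta(c))=\lambda_t(B_\theta(c))$, with principal logarithms. Differentiating in $c$, we obtain
\begin{equation}\label{eq:forms}
\frac{dA_\theta}{G_\theta}=\frac{dB_\theta}{H_\theta}
\end{equation}
near $c_0$. Both sides are meromorphic forms, so \eqref{eq:forms} holds on all of $C$.

We claim that infinitely many points of $C$ are zeros of some $G_\theta$. Suppose not. The poles of the $G_\theta$ are bounded by a fixed divisor, so the number of zeros, with multiplicity, is bounded too. Hence only finitely many divisors occur, and $G_\theta/G_\theta(c_0)$ ranges over finitely many functions. By continuity and the connectedness of $\Theta$, it always equals $G_{\theta_0}=1$. Thus each $A_\theta$ is constant on $C$, and by \eqref{eq:forms} so is each $B_\theta$. Then $c\mapsto(v_c,w_c)$ is constant, a contradiction.

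By the claim and Lemma~\ref{lem:wr}, there are $c$ and $\theta$ with
\[
a:=\ord_cG_\theta\in\{1,\dots,k\},\qquad b:=\ord_cH_\theta\in\{0,\dots,l\}.
\]
The left side of \eqref{eq:forms} has residue $a/s\ne0$ at $c$. If $t=0$, the right side is exact and has no residue. So $t\neq0$ and $a/s=b/t$, which also gives $b\ge1$.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Let $s\ne t$ and $k,l\ge1$. Consider the models with $k_s\le k$ and $k_t\le l$.
\begin{itemize}
\item[(a)] If $(s,t)$ is not $(k,l)$-resonant, each of them satisfies
\[
m\le\binom{k+l}{k}.
\]
\item[(b)] If $(s,t)$ is $(k,l)$-resonant, they include analytic models with $m=\infty$ and with every finite value of $m$.
\item[(c)] If $st(s+t)=0$, they include an analytic model with $m=\binom{k+l}{k}$.
\item[(d)] If $s/t=-a/b$ with positive integers $a,b$, they include an analytic model with $m=\binom{i+j}{i}$, where $i=\lfloor k/a\rfloor$ and $j=\lfloor l/b\rfloor$.
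\end{itemize}
\end{theorem}

Any two of the exponents $0$, $\alpha-1$, $1-\alpha$ are non-resonant and satisfy $st(s+t)=0$. So (a) and (c) give the exact maximum for any two of $\mathcal E$, $\mathbb M^{(\alpha)}$ and $\mathscr E_\alpha$.

\begin{proof}
(a) In linear coordinates $(v_i)$ on $V_s$ and $(w_j)$ on $V_t$, each equation in \eqref{eq:Z} is a linear combination of the $v_i$, $w_j$ and $v_iw_j$. Thus $Z$ is a Zariski open subset of the intersection of a linear space with the Segre variety $\mathbb P^{k_s}\times\mathbb P^{k_t}$, whose degree is $\binom{k_s+k_t}{k_s}$. The number of irreducible components of an intersection of projective varieties is at most the product of their degrees \cite[Ex.~12.3.1]{Ful}. Hence $Z$ has at most $\binom{k+l}{k}$ isolated points. By Lemma~\ref{lem:iso}, every $z_x$ is one of them.

\medskip
In the remaining parts $\Theta=(0,\infty)$, the sign $\propto$ hides a factor that depends only on $\theta$, and we use Lemma~\ref{lem:rank} to bound $k_s$ and $k_t$.

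\medskip
(b) Write $s=au$ and $t=bu$ with $1\le a\le k$ and $1\le b\le l$. Take $P_\theta(x)\propto(\theta+x)^{1/u}$ on $[0,1]$ or on a finite subset of it. The columns $(\theta+x)^a$ are polynomials of degree $a$, so $k_s\le a$. Similarly $k_t\le b$. No two points are equivalent.

\medskip
(c) The case $s+t=0$ is (d) with $a=b=1$. By symmetry it remains to treat $t=0$. Let $\X$ be the set of vectors $n=(n_0,\dots,n_l)$ of non-negative integers with sum $k$, and let
\[
P_\theta(n)\propto\pi_n(\theta)^{1/s},\qquad \pi_n(\theta):=\prod_{r=0}^l(\theta+r)^{n_r}.
\]
This model lies in the exponential family with statistic $(n_1,\dots,n_l)$, so $k_0\le l$. The $\pi_n$ are distinct monic polynomials of degree $k$, so $k_s\le k$ and $m=|\X|=\binom{k+l}{k}$.

\medskip
(d) Write $s=au$ and $t=-bu$. Let $\X$ be the set of $i$-element subsets of $\{1,\dots,i+j\}$, and let
\[
P_\theta(x)\propto\pi_x(\theta)^{1/u},\qquad\pi_x(\theta):=\prod_{r\in x}(\theta+r).
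\]
Then $P_\theta(x)^s\propto\pi_x^a$ and $P_\theta(x)^t\propto\pi_x^{-b}\propto\pi_{x^c}^b$. These are polynomials of degrees $ai\le k$ and $bj\le l$. Again no two points are equivalent.
\end{proof}

\begin{remark}
Let $\Pi$ be an entire family of exponent $s$ on a finite set. A generic segment in its parameter space is a model with the same $m$ and with $k_s\le1$. Theorem~\ref{thm:main}(a) with $k=1$ then gives $k_t(\Pi)=m-1$ whenever $t$ is not a positive integer multiple of $s$. Two distinct numbers cannot each be such a multiple of the other, so the case $k=1$ already contains the theorem of Nagaoka quoted in Section~\ref{sec:intro}.
\end{remark}

\section{Exponents with an Irrational Ratio}\label{sec:irr}

For a fixed negative rational ratio, Theorem~\ref{thm:main} shows that the largest $m$ grows exponentially as $k=l\to\infty$. We now show that for an irrational ratio and analytic models it grows only quadratically. The reason is the following lemma, which is proved in Appendix~\ref{app:indep}.

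\begin{lemma}\label{lem:indep}
Let $u_1,\dots,u_n$ be distinct convergent power series in one variable with zero constant term, and let $\tau$ be irrational. Then the functions $\exp\big(u_i(z)+\tau u_i(\zeta)\big)$, $i=1,\dots,n$, of two variables are linearly independent over $\C$.
\end{lemma}

\begin{theorem}\label{thm:irr}
Let $s,t\ne0$ with $t/s$ irrational, and let $k,l\geq1$.
\begin{itemize}
\item[(a)] Every analytic model with $k_s\le k$ and $k_t\le l$ satisfies $m\le kl+1$.
\item[(b)] There is such a model with $m=\lceil k/2\rceil\lceil l/2\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume $m>1$, $k=k_s$ and $l=k_t$. Take finitely many pairwise inequivalent points $x_1,\dots,x_n$. The analytic functions $s\log K_{x_i}$ are distinct and $\Theta$ is connected, so their germs at $\theta_0$ are distinct. They remain distinct on a generic line through $\theta_0$. By Lemma~\ref{lem:indep} with $\tau=t/s$, the tensors
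\[
K_{x_i}^s\otimes K_{x_i}^t\in(\C1\oplus V_s)\otimes(\C1\oplus V_t),\qquad i=1,\dots,n,
\]
are linearly independent. Define a linear map $\beta$ on this $(k+1)(l+1)$-dimensional space by $\beta(g\otimes h):=t\,h\nabla g-s\,g\nabla h$. Then
\[
\beta\big((1+sv)\otimes(1+tw)\big)=st\,\big[(1+tw)\nabla v-(1+sv)\nabla w\big].
\]
So the $n$ tensors lie in $\ker\beta$, and $Z\subset\C^{k+l}$ is cut out by $\operatorname{rank}\beta$ scalar equations. By Lemma~\ref{lem:iso}, $Z$ has an isolated point, which forces $\operatorname{rank}\beta\ge k+l$. Therefore
\[
n\le(k+1)(l+1)-(k+l)=kl+1 .
\]

(b) Let $p=\lceil l/2\rceil$ and $q=\lceil k/2\rceil$. On $\{1,\dots,p\}\times\{1,\dots,q\}$ take
\[
P_\theta(i,j)\propto(\theta+i)^{1/s}(\theta+p+j)^{1/t},\qquad\theta>0 .
\]
Up to a common factor, the columns of $P_\theta^s$ lie in the span of the $2q$ functions $(\theta+p+j)^{s/t}$ and $\theta(\theta+p+j)^{s/t}$. Hence $k_s\le2q-1\le k$, and similarly $k_t\le2p-1\le l$. The functions $\log(\theta+r)$ are linearly independent modulo constants, so $m=pq$.
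\end{proof}

\begin{corollary}
For each $k,l\ge1$ there is a finite set $\mathcal R\subset\Q$ such that the conclusion of Theorem~\ref{thm:irr}(a) holds whenever $s,t\neq0$ and $t/s\notin\mathcal R$.
\end{corollary}

\begin{proof}
Let $n=kl+2$. Let $\mathcal R$ be the set of $\tau\neq0$ for which there are linear subspaces $A,B\subset\R^n$, with $\dim A\le k+1$ and $\dim B\le l+1$, such that $(1,\dots,1)$ lies in the closure of
\[
W:=\big\{p\in A\cap(0,\infty)^n:\ (p_1^\tau,\dots,p_n^\tau)\in B,\ \ p_i\ne p_j\text{ for }i\ne j\big\}.
\]
Suppose that an analytic model with $k_s\le k$ and $k_t\le l$ has $n$ inequivalent points $x_i$. The vectors $(K_{x_i}(\theta)^s)_i$ have distinct coordinates for a dense set of $\theta$. Letting $\theta\to\theta_0$ and using Lemma~\ref{lem:rank}, we get $t/s\in\mathcal R$.

Now let $\tau\in\mathcal R$. The set $W$ is semianalytic near $(1,\dots,1)$. By the curve selection lemma \cite{Loj}, it contains an analytic arc $p(\theta)$, $0<\theta<\varepsilon$, that tends to this point as $\theta\to0$. The ratios $p_i/p_j$, $i\neq j$, differ from $1$ and tend to $1$, so they are not constant. Normalizing $p(\theta)$ gives an analytic model with $m=n$, $k_1\le k$ and $k_\tau\le l$. By Theorem~\ref{thm:irr}, $\tau$ is rational.

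Finally, $\mathcal R$ is first-order definable in the real field with exponentiation. Every such subset of $\R$ is a finite union of points and intervals \cite{Wil}. Since $\mathcal R\subset\Q$, it is finite.
\end{proof}

\begin{remark}
Analyticity cannot be replaced by smoothness in Theorem~\ref{thm:irr}(a). Let $\phi\not\equiv0$ be smooth and supported in $(0,1)$, and let $P_\theta(x)\propto\exp\sum_{i=1}^k\phi(\theta-i)x_i$ on $\{0,1\}^k$, $\theta\in\R$. At most one term of the sum is non-zero for each $\theta$. Hence $k_s\le k$ for every $s$, while $m=2^k$.
\end{remark}

\section{The Tuning Parameter and the Principle of Sufficiency}\label{sec:suff}

We now fix the model and vary the likelihood function. Let $L_G$ be one of $L$, $L_1^{(\alpha)}$, $L_2^{(\alpha)}$, $L_3^{(\alpha)}$. Following \cite[Sec.~3]{GK17}, a statistic $T$ is \emph{sufficient} for $L_G$ if
\begin{equation}\label{eq:fact}
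L_G(\widehat P,\theta)=g\big(\theta,T(\widehat P)\big)+h(\widehat P)
\end{equation}
for some functions $g$ and $h$. Samples of all sizes can be encoded in one real number, so the dimension of $T$ needs a convention. We say that $T$ has \emph{dimension $r$} if it takes values in $\R^r$, satisfies \eqref{eq:fact} for every finitely supported probability measure $\widehat P$, and is continuous on the probability simplex of each finite subset of $\X$. The next lemma is a form of the generalized Fisher--Darmois--Koopman--Pitman theorem of \cite{GK23} that keeps track of the dimension.

\begin{lemma}\label{lem:suff}
The least dimension of a sufficient statistic is $k_0$ for $L$, $k_{1-\alpha}$ for $L_1^{(\alpha)}$, and $k_{\alpha-1}$ for $L_3^{(\alpha)}$. For $L_2^{(\alpha)}$ it lies between $k_{\alpha-1}-1$ and $k_{\alpha-1}+1$.
\end{lemma}

\begin{proof}
For $L$, $L_1^{(\alpha)}$ and $L_3^{(\alpha)}$, let $s$ be $0$, $1-\alpha$ and $\alpha-1$, respectively. Let $\rho$ be the probability measure proportional to $\widehat P$, $\widehat P^\alpha P_{\theta_0}^s$ and $\widehat PP_{\theta_0}^s$, respectively. The map $\widehat P\mapsto\rho$ is a homeomorphism of each simplex. Put
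\[
T_*(\widehat P):=\sum_x\rho(x)\ln_sK_x ,
\]
a real-valued member of $V_s$. Substitution shows that $L_G$ is a positive multiple of $\lambda_s\big(T_*(\widehat P)(\theta)\big)$, plus a function of $\theta$, plus a function of $\widehat P$. So $T_*$ is sufficient, and it has dimension $k_s$ when $k_s<\infty$.

Let $T$ be sufficient of dimension $r$. If $T(\widehat P)=T(\widehat P')$, then $L_G(\widehat P,\cdot)-L_G(\widehat P',\cdot)$ is constant. Members of $V_s$ vanish at $\theta_0$, so $T_*(\widehat P)=T_*(\widehat P')$. If $\ln_sK_{x_1},\dots,\ln_sK_{x_j}$ are linearly independent, then $T_*$ is injective on the $j$-dimensional simplex over $\{x_0,\dots,x_j\}$, and hence so is $T$. Invariance of domain gives $r\ge j$. Thus $r\ge k_s$.

The function $L_2^{(\alpha)}$ is affine in $\widehat P$. The same argument applies with $s=\alpha-1$, $\rho=\widehat P$, and $\ln_sK_x(\theta)$ replaced by
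\[
P_\theta(x)^s-P_{\theta_0}(x)^s-P_\theta(x_0)^s+P_{\theta_0}(x_0)^s .
\]
This kernel is obtained from $P_\theta(x)^s$ by subtracting one row from every row and then one column from every column. Each operation lowers the rank by $0$ or $1$, so its rank lies between $k_s-1$ and $k_s+1$.
\end{proof}

It remains to describe $S(\Pi):=\{s\in\R:k_s<\infty\}$. Products of finite-rank kernels have finite rank, so a sum of two members of $S(\Pi)$ of the same sign is again a member. This would allow sets such as $\{2,3,4,\dots\}$ or the positive rationals. The first is excluded by the next lemma, proved in Appendix~\ref{app:root}, and the second by Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:root}
Let $H$ be a positive function on $\Theta\times\X$ and let $a,b$ be coprime positive integers. If the pointwise powers $H^a$ and $H^b$ have finite rank, so does $H$.
\end{lemma}

\begin{theorem}\label{thm:spec}
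Let $\Pi$ be a model and let $\N=\{1,2,\dots\}$.
\begin{itemize}
\item[(a)] If $m<\infty$, then $S(\Pi)=\R$.
\item[(b)] If $m=\infty$, then $S(\Pi)$ is empty or equals $s_0\N$ for some $s_0\in\R$. If $s_0\ne0$, then $k_{js_0}\ge j$ for all $j\in\N$.
\item[(c)] The empty set and every set $s_0\N$ occur for analytic models.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This follows from $k_s\le m-1$.

\medskip
(b) Suppose that $S=S(\Pi)$ is not empty. By Theorem~\ref{thm:main}(a), any two distinct $s,t\in S$ are $(k_s,k_t)$-resonant. If $0\in S$, it follows that $S=\{0\}$. Otherwise fix $s\in S$. Each $t\in S$ equals $bs/a$ with $b\in\N$ and $1\le a\le k_s$, so $S\subset(s/k_s!)\N$. Let $s_0$ be the member of $S$ of least modulus.

Given $t\in S$, write $s_0=au$ and $t=bu$ with $a,b$ coprime and positive. Lemma~\ref{lem:root} with $H=P_\theta(x)^u$ gives $u\in S$, and hence $a=1$. So $S\subset s_0\N$. The reverse inclusion holds because positive integer powers of a finite-rank kernel have finite rank. For $j\ge2$, the resonance of $(s_0,js_0)$ gives $ja=b\le k_{js_0}$ for some $a\geq1$. For $j=1$, we have $k_{s_0}\ge1$ because $m>1$.

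\medskip
(c) By (b), a model with $m=\infty$ and $k_s=1$ has $S(\Pi)=s\N$. This applies to the normal location model with $s=0$, and to $P_\theta(x)\propto(\theta+x)^{1/s}$ on $[0,1]$, $\theta>0$, with any $s\neq0$. Now take the product of a model of the first kind and one of the second, with a common parameter $\theta>0$. Fixing either coordinate of the observation cannot increase $k_s$. So the product has $S(\Pi)\subset\{0\}\cap s\N=\emptyset$.
\end{proof}

Consequently, a model with $m=\infty$ that has a finite-dimensional sufficient statistic for $L$ has none for any $L_i^{(\alpha)}$. If it has one for some $L_i^{(\alpha)}$, then there is an $s_0\ne0$ such that $L_2^{(\alpha)}$ and $L_3^{(\alpha)}$ have one exactly when $\alpha\in1+s_0\N$, and $L_1^{(\alpha)}$ has one exactly when $\alpha\in1-s_0\N$. For example, the logistic location model has
\[
P_\theta(x)^{-1/2}=e^{(x-\theta)/2}+e^{(\theta-x)/2},
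\]
so $k_{-1/2}=1$ and $s_0=-1/2$. Its Basu and Jones likelihoods have a finite-dimensional sufficient statistic only for $\alpha=1/2$.

\section{Summary}\label{sec:summary}

We asked how large the effective alphabet of a model can be if two of its likelihood functions both have low-dimensional sufficient statistics. The answer depends on the arithmetic of the two exponents. For analytic models with $k_s,k_t\le k$ it is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Exponents $s\ne t$ & Largest possible $m$\\
\hline
$s/t$ positive rational & infinite for large $k$\\
$s=0$, $t=0$ or $s=-t$ & exactly $\binom{2k}{k}$\\
$s/t$ any other negative rational & exponential in $k$, at most $\binom{2k}{k}$\\
$s/t$ irrational & between $k^2/4$ and $k^2+1$\\
\hline
\end{tabular}
\end{center}
We have not determined the exact exponential rate in the third row or the exact constant in the fourth. For a model with infinitely many inequivalent sample points, the exponents that admit a finite-dimensional sufficient statistic, if there are any, are the positive integer multiples of a single number. In particular, such a reduction of the data never persists over an interval of tuning parameters.

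\appendix

\section{Proof of Lemma~\ref{lem:indep}}\label{app:indep}

We use the following theorem of Deligne \cite[Cor.~3.2.13(ii) and 3.2.14]{Del}. Let $U$ be the complement of a normal crossing divisor $D$ in a smooth complex projective variety. Then the global $p$-forms with logarithmic poles along $D$ are closed, and the map that sends such a form to its class in $H^p(U,\C)$ is injective.

Every smooth quasi-projective variety $U$ has such a compactification, by resolution of singularities. If $y$ is a nowhere vanishing regular function on $U$, then $dy/y$ has logarithmic poles and its class lies in $2\pi\mathrm{i}\,H^1(U,\Q)$. A product of $p$ such forms is again logarithmic, with class in $(2\pi\mathrm{i})^pH^p(U,\Q)$. This gives the following fact.
\begin{itemize}
\item[$(*)$] The $\C$-linear relations among finitely many $p$-forms $\frac{dy_1}{y_1}\wedge\dots\wedge\frac{dy_p}{y_p}$ on $U$ are spanned by relations with rational coefficients. In particular, applying a field automorphism of $\C$ to the coefficients of a relation gives another relation.
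\end{itemize}

Assume $n\ge2$. The additive group generated by $u_1,\dots,u_n$ is free; let $v_1,\dots,v_r$ be a basis. Put $y_i:=e^{v_i}$ and $\tilde y_i:=e^{\tau v_i}$. The functions in the lemma are distinct Laurent monomials in
\begin{equation}\label{eq:prod}
y_1(z)\tilde y_1(\zeta),\ \dots,\ y_r(z)\tilde y_r(\zeta).
\end{equation}
It therefore suffices to show that the functions \eqref{eq:prod} are algebraically independent.

Let $F$ be the field of germs of meromorphic functions at $0$, with the derivation $\partial=d/dz$, and let $E:=\C(y,\tilde y)\subset F$. Let $Y\subset(\C^*)^{2r}$ be the Zariski closure of the germ $z\mapsto(y(z),\tilde y(z))$. It is irreducible with function field $E$. Let $U$ be its smooth locus. In the space $\Omega_{E/\C}$ of rational $1$-forms on $Y$, put
\[
\omega_i:=\frac{dy_i}{y_i},\qquad\tilde\omega_i:=\frac{d\tilde y_i}{\tilde y_i},\qquad\eta_i(\kappa):=\tilde\omega_i-\kappa\,\omega_i\quad(\kappa\in\C).
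\]
Choose a field automorphism $\sigma$ of $\C$ with $\tau':=\sigma(\tau)\ne\tau$. This is possible because $\tau\notin\Q$.

\medskip
\emph{Step 1: a subfamily of the $\eta_i(\tau)$ that is dependent over $E$ is dependent over $\C$.} We follow Ax \cite{Ax}. In characteristic zero the map $\Omega_{E/\C}\to\Omega_{F/\C}$ of K\"ahler differentials is injective. The Lie derivative $\mathcal L$ on $\Omega_{F/\C}$ is the $\C$-linear map with $\mathcal L(a\,db)=(\partial a)\,db+a\,d(\partial b)$. It satisfies $\mathcal L(db/b)=d(\partial b/b)$, so
\[
\mathcal L\eta_i(\tau)=d(\tau\,\partial v_i)-\tau\,d(\partial v_i)=0 .
\]
Take a shortest relation $\sum c_i\eta_i(\tau)=0$ over $F$ within the subfamily, scaled so that one coefficient is $1$. Applying $\mathcal L$ gives the shorter relation $\sum(\partial c_i)\eta_i(\tau)=0$. Hence all $\partial c_i=0$, that is, $c_i\in\C$.

\medskip
\emph{Step 2: the same holds for the $\eta_i(\tau')$.} Suppose that $\{\eta_i(\tau')\}_{i\in I}$ is dependent over $E$. Then $\bigwedge_{i\in I}\eta_i(\tau')=0$. When expanded, this is a relation of the kind in $(*)$ whose coefficients are powers of $\tau'$, up to sign. Applying $\sigma^{-1}$ gives $\bigwedge_{i\in I}\eta_i(\tau)=0$. By Step~1 there is a non-trivial relation $\sum_{i\in I}c_i\eta_i(\tau)=0$ with $c_i\in\C$. By $(*)$ again, $\sum_{i\in I}\sigma(c_i)\eta_i(\tau')=0$.

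\medskip
\emph{Step 3: if $c\in E^r$ and $\sum c_i\omega_i=\sum c_i\tilde\omega_i=0$, then $c=0$.} Let $N(\kappa)\subset\C^r$ be the space of constant relations among the $\eta_i(\kappa)$. For $\kappa=\tau$ and $\kappa=\tau'$, Steps 1 and 2 show that these forms have the same rank over $E$ as over $\C$. So their space of relations over $E$ is $E\otimes_\C N(\kappa)$. The vector $c$ is a relation for both values of $\kappa$, and therefore
\[
c\in E\otimes_\C\big(N(\tau)\cap N(\tau')\big).
\]
Since $\tau\ne\tau'$, a non-zero vector of $N(\tau)\cap N(\tau')$ is a constant relation among the $\omega_i$. By $(*)$ there would then be a non-trivial relation $\sum n_i\omega_i=0$ with integers $n_i$. Pulling it back to the germ gives $\sum n_i\partial v_i=0$, and hence $\sum n_iv_i=0$. This is impossible, so $c=0$.

\medskip
\emph{Step 4: conclusion.} By Step~3, at a general point $q\in U$ the $r$ covectors $(\omega_i(q),\tilde\omega_i(q))$ in $T_q^*U\oplus T_q^*U$ are linearly independent. They are the logarithmic differentials at $(q,q)$ of the components of
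\[
\mu:U\times U\to(\C^*)^r,\qquad\mu_i(q_1,q_2):=y_i(q_1)\,\tilde y_i(q_2).
\]
So the image of $\mu$ contains an open set. Suppose that a polynomial $R$ vanishes on the functions \eqref{eq:prod}. By Zariski density of the germ in each factor, $R\circ\mu=0$ on $U\times U$. Hence $R=0$. \qed

\section{Proof of Lemma~\ref{lem:root}}\label{app:root}

Every set $A\subset\C^N$ is a finite disjoint union of sets $A_i$, each of which is a Zariski dense subset of a smooth, irreducible, locally closed affine variety $Y_i$. Indeed, let $Y_1$ be a non-empty smooth affine open subset of one component of the Zariski closure of $A$, chosen to miss the other components. Then $A_1:=A\cap Y_1$ is dense in $Y_1$, and $A\setminus A_1$ has a strictly smaller closure. The assertion follows by Noetherian induction.

By hypothesis there are maps $\varphi:\Theta\to\C^N$ and $\psi:\X\to\C^N$ and bilinear forms $F_a,F_b$ such that
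\[
H(\theta,x)^a=F_a(\varphi(\theta),\psi(x)),\qquad H(\theta,x)^b=F_b(\varphi(\theta),\psi(x)).
\]
Decompose $\varphi(\Theta)$ into sets $A_i\subset Y_i$ and $\psi(\X)$ into sets $A'_j\subset Y'_j$ as above. The identity $F_a^b=F_b^a$ holds on $A_i\times A'_j$, and so it holds on $Y_i\times Y'_j$. Neither form vanishes at any point of $A_i\times A'_j$.

Choose integers $p,q$ with $pa+qb=1$. The rational function $G:=F_a^pF_b^q$ on $Y_i\times Y'_j$ satisfies $G^a=F_a$. This variety is smooth, irreducible and affine, so its coordinate ring $\C[Y_i]\otimes\C[Y'_j]$ is integrally closed. Hence $G$ belongs to that ring, which means that $G$ is a finite sum of products of a function on $Y_i$ and a function on $Y_j'$. On the rectangle $\varphi^{-1}(A_i)\times\psi^{-1}(A'_j)$ we have $G(\varphi(\theta),\psi(x))=H(\theta,x)$, so $H$ has finite rank there. Finitely many such rectangles partition $\Theta\times\X$, and therefore $H$ has finite rank. \qed

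\begin{thebibliography}{99}
\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} \textbf{93} (1971), 252--268.
\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} \textbf{85} (1998), 549--559.
\bibitem{Del} P. Deligne. Th\'eorie de Hodge, II. \emph{Publ. Math. IH\'ES} \textbf{40} (1971), 5--57.
\bibitem{EZ} J.-H. Evertse and U. Zannier. Linear equations with unknowns from a multiplicative group in a function field. arXiv:math/0401231.
\bibitem{Ful} W. Fulton. \emph{Intersection Theory}, 2nd ed. Springer, 1998.
\bibitem{GK17} A. Gayen and M. Ashok Kumar. Projection theorems of divergences and likelihood maximization methods. arXiv:1705.09898.
\bibitem{GK23} A. Gayen and M. Ashok Kumar. Generalized Fisher--Darmois--Koopman--Pitman theorem and Rao--Blackwell type estimators for power-law distributions. arXiv:2205.00530.
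\bibitem{JHHB} M. C. Jones, N. L. Hjort, I. R. Harris and A. Basu. A comparison of related density-based minimum divergence estimators. \emph{Biometrika} \textbf{88} (2001), 865--873.
\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. Lecture notes, IH\'ES, 1965.
\bibitem{Nag} H. Nagaoka. Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes. arXiv:1701.07736.
\bibitem{Park} J. Park. Finite-rank rigidity and Nash-curve discreteness for correlation potentials. arXiv:2610.40475.
\bibitem{Rez} B. Reznick. Patterns of dependence among powers of polynomials. arXiv:math/0106060.
\bibitem{SGH} H. Singh, A. Ghosh and N. K. Hazra. On generalized likelihood estimation based on the logarithmic norm relative entropy. arXiv:2510.13179.
\bibitem{Wil} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} \textbf{9} (1996), 1051--1094.
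\end{thebibliography}

\end{document}
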